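# A Circuit Proof of the Algorithmic Characterization of Bipartite $\mathfrak b$-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firla, Spille and Weismantel attach an augmentation network to the intersection of two 0/1-programs with nonnegative data. Assuming that every constraint defines a 0/1-facet, they prove that if the network recognizes the optimal solutions for all objective functions, then the feasible solutions are the $\mathfrak b$-matchings of a bipartite graph, parallel edges being allowed. We give a short proof that uses no polyhedra and does not need the assumption on facets. It rests on one observation: if a minimal infeasible set violates one of the two systems, then its columns in that system are all equal. The distinct columns are the vertices of the required graph.

**Key words:** augmentation network, bipartite $\mathfrak b$-matching, independence system, circuit, algorithmic characterization

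## 1 A Combinatorial versus a Polyhedral Argument

Our subject is the program

$$\max c^Tx:\ Ax\le b,\ Cx\le d,\ x\in\{0,1\}^n, \tag{IIP}$$

where $A,C,b,d$ have nonnegative integer entries and $c\in\mathbb Z^n$.

A class of problems can sometimes be characterized by an algorithm that solves it. The classical case is that of matroids and the greedy algorithm, see [R57], [G68], [E71]. Firla, Spille and Weismantel [FSW99] found a result of this kind for (IIP). To each feasible solution they assign a network whose negative paths and cycles yield better solutions. The network is called *exact* if, whatever the objective function, such a path or cycle exists precisely at the non-optimal solutions. Their main result is the following.

> **Theorem** ([FSW99, Theorem 9]). Suppose that each inequality in $Ax\le b$, $Cx\le d$ defines a 0/1-facet of the convex hull of the feasible solutions. If the network is exact, then the feasible solutions are the characteristic vectors of the $\mathfrak b$-matchings of a bipartite graph.

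The proof in [FSW99] is polyhedral. It writes the rows as rank inequalities and supposes that two of them have overlapping supports. Comparing the facet of one row with the face given by the overlap produces a feasible set and an objective function. A counting argument along a negative path or cycle then leads to an impossible arc. Finally, the matrices are padded to incidence matrices. The same authors return to the characterization in [FSW03]. That text was not available to us, so our comparisons refer to [FSW99].

We look at a minimal infeasible set instead, and compare two of its maximal proper subsets. For a suitable objective function the network has just one vertex of negative weight, and a negative path or cycle can enter this vertex by just one arc. This forces two columns to be equal, and the graph can then be read off. Faces, ranks, counting and padding do not occur, and the hypothesis on facets is never used.

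Testing an algorithm on a specially chosen objective function is the method of the greedy characterization. Drawing a column inequality from an arc of a negative path, under a 0/1-objective, is taken from [FSW99]. Circuits are a standard tool for independence systems; for their use in describing matchings as matroid intersections see [FFS03]. What we add is the test on circuits in Lemma 4 and the graph of columns in Theorem 5.

Section 2 gives the definitions and, for completeness, the known converse of the theorem. Section 3 contains the new proof, which uses only the definitions. Section 4 illustrates it.

## 2 The Augmentation Network and Bipartite $\mathfrak b$-Matchings

Let $E:=\{1,\dots,n\}$. We identify $J\subseteq E$ with its characteristic vector $\chi^J$, and write $J+i$ and $J-i$ for adding and deleting an element. The $i$-th column of $A$ is $A_i$, and $A(J):=\sum_{j\in J}A_j$. The symbols $C_i$, $C(J)$ and $c(J)$ are defined likewise.

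A set $J$ is *feasible* if $A(J)\le b$ and $C(J)\le d$. Since the data are nonnegative, the empty set and all subsets of feasible sets are feasible. A *circuit* is an inclusionwise minimal infeasible set.

For feasible $J$, the network $\mathcal N(J)$ of [FSW99] has vertex set $E\cup\{r,s\}$ and the following arcs.

- Every $j\in J$ has the arcs $(r,j)$ and $(j,s)$.
- Let $i\in E\setminus J$. If $A(J+i)\le b$, there is the arc $(r,i)$. Otherwise there are the arcs $(j,i)$ for all $j\in J$ with $A_i\le A_j$.
- Let $i\in E\setminus J$. If $C(J+i)\le d$, there is the arc $(i,s)$. Otherwise there are the arcs $(i,j)$ for all $j\in J$ with $C_i\le C_j$.

The vertex weights are $w(j):=c_j$ for $j\in J$, $w(i):=-c_i$ for $i\in E\setminus J$, and $w(r):=w(s):=0$. Paths and cycles are directed and repeat no vertex. We identify an $r$-$s$-path or cycle $T$ with its set of vertices in $E$. Its weight is then $w(T)=c(J)-c(J\triangle T)$, and $T$ is *negative* if $w(T)<0$.

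Interchanging $(A,b)$ with $(C,d)$ reverses all arcs and interchanges $r$ with $s$. Hence the two systems play symmetric roles.

**Definition 1** *The family $\mathcal N(\cdot)$ is* exact *if, for every $c\in\mathbb Z^n$ and every feasible $J$, the set $J$ is $c$-optimal if and only if $\mathcal N(J)$ has no negative $r$-$s$-path or cycle.*

The quantifier over $c$ is implicit in [FSW99], where the proof also chooses $c$ freely.

**Definition 2** *Let $G$ be a bipartite graph with sides $V_1,V_2$ and edge set $E$, and let $\mathfrak b\in\mathbb Z_+^{V_1\cup V_2}$. A set $J\subseteq E$ is a* $\mathfrak b$-matching *if at most $\mathfrak b_v$ of its edges meet $v$, for every vertex $v$.*

Parallel edges are allowed. They also arise in the construction of [FSW99], and Example 9 shows that they cannot be avoided.

The next statement is Lemma 8 of [FSW99]. Its proof is the usual decomposition into alternating paths and cycles, see [B57]. It is not needed for Theorem 5.

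**Lemma 3** *Let $A$ and $C$ be the vertex-edge incidence matrices of the sides $V_1$ and $V_2$ of a bipartite graph, and let $(b,d)=\mathfrak b$. Then $\mathcal N(\cdot)$ is exact.*

**Proof.** Let $T$ be a negative $r$-$s$-path or cycle in $\mathcal N(J)$. At most one $i\in T\setminus J$ is entered from $r$ along $T$, and for this one $A(J+i)\le b$. Every other $i\in T\setminus J$ has its own predecessor $j\in T\cap J$, with $A_i\le A_j$. Hence $A(J\triangle T)\le b$, and by symmetry $C(J\triangle T)\le d$. So $J\triangle T$ is feasible and better than $J$.

Conversely, let $J'$ be feasible and better than $J$. Call $v$ *saturated* if exactly $\mathfrak b_v$ edges of $J$ meet it. At each saturated $v$ we can assign to the edges $i\in J'\setminus J$ at $v$ distinct edges $j\in J\setminus J'$ at $v$. For each such pair select the arc $(j,i)$ of $\mathcal N(J)$ if $v\in V_1$, and the arc $(i,j)$ if $v\in V_2$.

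At most one selected arc enters, and at most one leaves, each element. The selected arcs therefore partition $J\triangle J'$ into cycles and paths, possibly single vertices. The first element of such a path lies in $J$ or has an unsaturated end in $V_1$, so it receives an arc from $r$. Likewise the last element sends an arc to $s$. The weights of the resulting $r$-$s$-paths and cycles sum to $c(J)-c(J')<0$, so one of them is negative. $\square$

## 3 Circuits and Equal Columns

We now let (IIP) be arbitrary and ask what exactness says about a single circuit.

**Lemma 4** *Let $\mathcal N(\cdot)$ be exact and let $K$ be a circuit. If $A(K)\not\le b$, then the columns $A_i$, $i\in K$, are all equal. If $C(K)\not\le d$, then the columns $C_i$, $i\in K$, are all equal.*

**Proof.** By symmetry it suffices to treat $A$. Take distinct $i,k\in K$ and put

$$J:=K-i,\qquad c:=\chi^{K-k}.$$

Both $J$ and $K-k$ are feasible, and $c(K-k)=c(J)+1$. So $\mathcal N(J)$ has a negative $r$-$s$-path or cycle $T$.

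The weight is $-1$ at $i$, it is $+1$ on $J-k$, and it is $0$ elsewhere. Thus $T$ contains $i$ and avoids $J-k$. The arc of $T$ entering $i$ does not start at $r$, because $A(J+i)=A(K)\not\le b$. It therefore starts in $J$, hence at $k$, which means that $A_i\le A_k$. Interchanging $i$ and $k$ gives $A_i=A_k$. $\square$

The lemma suggests taking the columns themselves as vertices.

**Theorem 5** *If $\mathcal N(\cdot)$ is exact for a program (IIP), then its feasible sets are precisely the $\mathfrak b$-matchings of a bipartite graph with edge set $E$.*

**Proof.** Let $V_1$ have one vertex for each distinct column of $A$, and let $V_2$ have one for each distinct column of $C$. Let the edge $i\in E$ join $A_i\in V_1$ to $C_i\in V_2$. For $u\in V_1$ and $v\in V_2$ put

$$\mathfrak b_u:=\max\{t\in\{0,\dots,n\}: tu\le b\},\qquad \mathfrak b_v:=\max\{t\in\{0,\dots,n\}: tv\le d\}.$$

If $J$ is feasible and has $t$ edges at $u\in V_1$, then $tu\le A(J)\le b$, so $t\le\mathfrak b_u$. The same holds on $V_2$. Hence $J$ is a $\mathfrak b$-matching.

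If $J$ is infeasible, it contains a circuit $K$, say with $A(K)\not\le b$. By Lemma 4 all edges of $K$ have the same end $u\in V_1$. Then $|K|\,u=A(K)\not\le b$, so $|K|>\mathfrak b_u$. Hence $J$ is not a $\mathfrak b$-matching. $\square$

Theorem 5 contains Theorem 9 of [FSW99], since it has the same conclusion and omits the hypothesis on facets. Its proof uses exactness only for objective functions in $\{0,1\}^n$. Together with Lemma 3 it gives the full characterization.

**Corollary 6** *A family of subsets of $E$ is the family of $\mathfrak b$-matchings of a bipartite graph if and only if it is the family of feasible sets of some program (IIP) for which $\mathcal N(\cdot)$ is exact.*

## 4 Feasible Sets vs. Their Descriptions

Exactness is a property of the inequalities, and not only of the feasible sets. For instance, let $A=(1\ \ 2)$, $b=2$, $C=(0\ \ 0)$ and $d=0$. The feasible sets are the matchings of a path with two edges. Yet the circuit $\{1,2\}$ has unequal columns in $A$, so the network is not exact. This is why Corollary 6 speaks of *some* program.

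Whenever a circuit has unequal columns in a system that it violates, the proof of Lemma 4 supplies an explicit instance on which the network fails.

**Example 7** In Example 4 of [FSW99] the first system is

$$x_1+x_2\le1,\qquad x_3+x_4+x_5+x_6\le1,\qquad x_7+x_8\le2,$$

and the second has $C=(3\ \ 1\ \ 4\ \ 2\ \ 5\ \ 4\ \ 4\ \ 5)$ and $d=13$. The set $K=\{5,7,8\}$ is a circuit with $C(K)=14$ and $C_5>C_7$. Take $J=\{7,8\}$ and $c=\chi^{\{5,8\}}$. The only vertex of negative weight is $5$. The only arc leaving it is $(5,8)$, and $w(5)+w(8)=0$. So there is no negative path or cycle, although $\{5,8\}$ is better than $J$.

The proof in [FSW99] passes through the claim that distinct rows of $A$ have disjoint supports. Without the hypothesis on facets this claim is false, which is the reason for building the graph from the columns.

**Example 8** Let $C=(1\ \ 1\ \ 1\ \ 1)$ and $d=4$, and consider

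$$A=\begin{pmatrix}3&3&3&1\\1&1&1&0\end{pmatrix},\quad b=\begin{pmatrix}7\\2\end{pmatrix},\qquad A'=\begin{pmatrix}1&1&1&0\\0&0&0&1\end{pmatrix},\quad b'=\begin{pmatrix}2\\1\end{pmatrix}.$$

Each of the systems $(A,b)$ and $(A',b')$ is violated precisely by the sets containing $\{1,2,3\}$. In each matrix the first three columns are equal, and the fourth does not dominate them. The two programs thus have the same networks, which are exact by Lemma 3. But the rows of $A$ overlap, and the first is not a multiple of a 0/1-row.

We close by showing that parallel edges are needed even under the hypothesis of [FSW99].

**Example 9** Let the first system be $x_1+x_2+x_3\le1$ and the second $x_1+x_2+x_4\le1$. The first inequality is tight at the affinely independent points given by $\{1\},\{2\},\{3\},\{3,4\}$. So it defines a 0/1-facet, and by symmetry so does the second. Adding $x_4\le1$ to the first system and $x_3\le1$ to the second changes no arc and produces incidence matrices. The network is therefore exact by Lemma 3.

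Suppose that the feasible sets were the $\mathfrak b$-matchings of a bipartite graph without parallel edges. Any two of the edges $1,2,3$ form a circuit and hence share an end of capacity one. As there is no triangle, all three share this end. The same holds for $1,2,4$. Since $1$ and $2$ have only one common end, the edges $3$ and $4$ meet at a vertex of capacity one. This contradicts the feasibility of $\{3,4\}$.
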